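# Sparse solutions beyond Basis Pursuit via early extrapolation of the penalized Huber loss

Claude

*Autonomous unpublished manuscript*

**Abstract** An extreme point minimizer of the penalized Huber loss extrapolates to a Basis Pursuit solution once the tuning constant $\gamma$ is small. We study the same formula at larger $\gamma$, with noiseless data, and show that it can return sparse solutions that Basis Pursuit misses. Let $r$ be the largest sparsity up to which Basis Pursuit recovers all vectors. The corresponding sparsity for extrapolation, with $\gamma$ allowed to depend on the vector, is at most $\lfloor 3r/2\rfloor$. For every $r\ge2$ this value is attained by a matrix with a one-dimensional null space. For non-degenerate matrices with at least twice as many columns as rows, the largest possible gain is of order $\log r$. For vectors with $k$ independent standard normal entries on a fixed support, no fixed $\gamma$ is more likely to succeed than Basis Pursuit, and a search over $\gamma$ multiplies the probability of success by at most $1+\sqrt{\pi k/8}$. This factor is valid for every matrix and is asymptotically sharp.

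**Keywords** Sparse solution · Basis pursuit · Huber loss function · Extrapolation · Null space property · Lasso path · Variable screening

## 1 Introduction and Background

This paper determines how much sparse recovery can be gained by applying the extrapolation formula of Kızılkale and Pınar (2021) before the tuning constant has become small. Throughout, $A\in\mathbb R^{m\times n}$ has rank $m<n$ and $b=Ax_0$. A vector is $k$-sparse if it has at most $k$ non-zero entries. We say that Basis Pursuit (BP; Chen et al. 1998) *recovers* $x_0$ if $x_0$ is the only solution of
$$\min_x\{\|x\|_1: Ax=b\}.\tag{1}$$
A vector with support $S$ is recovered if and only if its sign vector on $S$ belongs to
$$V(S)=\{s\in\{\pm1\}^S:\ s^Tv_S<\|v_{S^c}\|_1\ \text{ for all } 0\ne v\in\ker A\};\tag{2}$$
see Foucart and Rauhut (2013, Theorem 4.30).

For $\gamma>0$, the Huber function $\rho(t)$ equals $t^2/(2\gamma)$ if $|t|\le\gamma$ and $|t|-\gamma/2$ otherwise. The penalized Huber problem is
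$$\min_x\Big\{\frac1{2\gamma}\|b-Ax\|_2^2+\sum_{i=1}^n\rho(x_i)\Big\}.\tag{3}$$
Its solution set $X^\gamma$ is non-empty, compact and convex. Given $x^\gamma$, put $s_i^\gamma=\operatorname{sgn}x_i^\gamma$ if $|x_i^\gamma|>\gamma$ and $s_i^\gamma=0$ otherwise. Let $W$ be diagonal with $W_{ii}=1-(s_i^\gamma)^2$. Kızılkale and Pınar (2021, Lemmas 1 and 3) show that $x^\gamma\in X^\gamma$ if and only if
$$(A^TA+W)x^\gamma=A^Tb-\gamma s^\gamma,\tag{4}$$
and that a minimizer is an extreme point of $X^\gamma$ exactly when $A^TA+W$ is non-singular. Its *extrapolate* is then $x^\gamma+\gamma d$, where $(A^TA+W)d=s^\gamma$. By their Proposition 5, the extrapolate solves (1) for all sufficiently small $\gamma$, a property that goes back to Madsen and Nielsen (1993) in $\ell_1$ regression. In the resulting procedure, an extrapolate that fails the optimality test for (1) is discarded and $\gamma$ is reduced. However, the discarded point may be the one we are looking for.

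**Example 1** Let
$$A=\begin{pmatrix}1&-3&-2&-2\\0&1&1&1\\0&0&1&-1\end{pmatrix},\qquad x_0=(16,1,0,0)^T .$$
The null space is spanned by $(2,2,-1,-1)^T$, so $x_0$ is the unique sparsest solution. BP returns $(15,0,\frac12,\frac12)^T$. For $1<\gamma<2$, one checks from (4) that the unique minimizer of (3) is $x_0-\gamma d$ with $d=(7,2,0,0)^T$ and $s^\gamma=(1,-1,0,0)^T$. The second sign is wrong, yet the extrapolate is exactly $x_0$.

**Definition 1** Extrapolation *recovers $x_0$ at $\gamma$* if every extreme point of $X^\gamma$ has extrapolate $x_0$. It *recovers* $x_0$ if it does so at some $\gamma>0$. We write $k_H(A)$ for the largest $k$ such that extrapolation recovers all $k$-sparse vectors, and $k_1(A)$ for the corresponding number for BP.

We prove that
$$k_1(A)\le k_H(A)\le\lfloor 3k_1(A)/2\rfloor$$
for every matrix, and that the upper bound is attained, with $n=m+1$, for each value $k_1\ge2$. For non-degenerate matrices (Definition 2) with $m\le\delta n$ and $\delta\le1/2$, we determine the largest gain $k_H-k_1$ up to an absolute constant factor. We also bound the gain in success probability for independent standard normal coefficients, with an asymptotically sharp constant.

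These questions are tied to the Lasso. Huber estimation is known to be equivalent to a Lasso problem in outlier variables; see, e.g., She and Owen (2011). Under this equivalence, extrapolation recovers $x_0$ exactly when the Lasso support contains the support of $x_0$. This is the screening property reviewed by Bühlmann and Mandozzi (2014), on which least squares refitting relies (Meinshausen 2007; Javanmard and Montanari 2013). The closest general result we know is due to Tardivel and Bogdan (2022). For columns in general position, they show that a Lasso solution cannot have the *correct signs* on the whole support unless BP recovers the vector. This leaves open the screening with wrong signs seen in Example 1. For matrices with independent Gaussian entries, Su et al. (2017) and Wang et al. (2020) show that, in the proportional limit above the Donoho–Tanner transition, the Lasso path misses a positive fraction of the support. We are not aware of an earlier comparison of screening with BP that allows wrong signs and holds for every matrix in finite dimensions. Our results show that the null space property of order $k$ is not necessary for noiseless screening of all $k$-sparse vectors, while that of order $\lceil2k/3\rceil$ is.

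Section 2 describes the set of recovered vectors. The upper bounds are proved in Sect. 3 and the matching constructions are given in Sect. 4. Section 5 treats random coefficients.

## 2 Extrapolation at an arbitrary tuning constant

Put $M=I+AA^T$ and $G=A^TM^{-1}A$. Then $0\preceq G\preceq I$ and $\ker G=\ker A$. Let $Z^\gamma$ be the solution set of
$$\min_z\Big\{\|z\|_1+\frac1{2\gamma}(x_0-z)^TG(x_0-z)\Big\}.\tag{5}$$
A point $z$ is optimal if and only if $u^\gamma:=G(x_0-z)/\gamma$ lies in $\partial\|z\|_1$. The quadratic term is strictly convex in $Az$, so $Az$ and $u^\gamma$ are constant on $Z^\gamma$.

**Lemma 1** *Let $x_0$ have support $S$. Extrapolation recovers $x_0$ at $\gamma$ if and only if $z_i\ne0$ for all $z\in Z^\gamma$ and $i\in S$.*

*Proof* We have $\rho(t)=\min_z\{|z|+(t-z)^2/(2\gamma)\}$, and the minimizing $z$ is non-zero exactly when $|t|>\gamma$. Thus the objective of (3) arises by minimizing
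$$\|z\|_1+\frac1{2\gamma}\big(\|x-z\|_2^2+\|b-Ax\|_2^2\big)$$
over $z$. Minimizing over $x$ instead gives $x=z+G(x_0-z)$ and the objective of (5). Hence $X^\gamma=Z^\gamma+\gamma u^\gamma$, and $W_{ii}=0$ if and only if $z_i\neq0$.

By (4), the extrapolate of an extreme point is the unique solution $e$ of $(A^TA+W)e=A^TAx_0$. It equals $x_0$ if and only if $Wx_0=0$, that is, $u_i^\gamma z_i=|z_i|>0$ on $S$. These linear inequalities hold at all extreme points of $Z^\gamma$ if and only if they hold on all of $Z^\gamma$. $\square$

**Remark 1** Every noiseless Lasso problem with an underdetermined design $\tilde A$ of full row rank is of the form (5). Scale $\tilde A$ to have spectral norm less than one and take $A=(I-\tilde A\tilde A^T)^{-1/2}\tilde A$. Then $G=\tilde A^T\tilde A$. Our results on recovery at some $\gamma$ therefore apply verbatim to screening along the Lasso path.

For $s\in\{\pm1\}^S$, let $H(s)$ be the set of minimizers of
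$$F_s(h)=\tfrac12h^TGh-s^Th_S+\|h_{S^c}\|_1 .$$
This localized problem is familiar from the study of the Lasso with correct signs (Knight and Fu 2000; Javanmard and Montanari 2013). We use it for all sign vectors at once. The recession function of $F_s$ is $\|v_{S^c}\|_1-s^Tv_S$ on $\ker A$ and $+\infty$ elsewhere. So $H(s)$ is non-empty and compact if and only if $s\in V(S)$. In that case $u(s):=Gh$ does not depend on $h\in H(s)$, and
$$u(s)_S=s,\qquad -u(s)_{S^c}\in\partial\|h_{S^c}\|_1 .\tag{6}$$
For $s\in V(S)$ and $i\in S$, define $t_i(s)=\max_{h\in H(s)}s_ih_i$.

**Proposition 1** *Let $x_0$ have support $S$. Extrapolation recovers $x_0$ at $\gamma$ if and only if some $s\in V(S)$ satisfies*
$$s_i(x_0)_i>\gamma\,t_i(s)\qquad\text{for all } i\in S.\tag{7}$$
*Moreover, $\sum_{i\in S}t_i(s)\ge|S|$ for every $s\in V(S)$.*

*Proof* Let $O_s=\{z: s_iz_i\ge0\text{ for } i\in S\}$. At $z=x_0-\gamma h$, the objective of (5) is at least $s^T(x_0)_S+\gamma F_s(h)$, with equality exactly when $z\in O_s$. Therefore
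$$Z^\gamma=(x_0-\gamma H(s))\cap O_s\tag{8}$$
whenever the right-hand side is non-empty. Together with Lemma 1, this shows that (7) is sufficient.

Conversely, suppose that $x_0$ is recovered at $\gamma$, and let $s=u_S^\gamma$. Then $Z^\gamma$ lies in the interior of $O_s$. Each $z\in Z^\gamma$ gives a local, hence global, minimizer of $F_s$, so (8) holds. The convex set $x_0-\gamma H(s)$ meets the interior of $O_s$ but not its boundary, and so equals $Z^\gamma$. Thus $H(s)$ is compact, $s\in V(S)$, and (7) holds.

Finally, for $h\in H(s)$, (6) and $G\succeq G^2$ give
$$\sum_{i\in S}t_i(s)\ge s^Th_S\ge u(s)^Th=h^TGh\ge\|u(s)\|_2^2\ge|S|.\qquad\square$$

If BP recovers $x_0$, then (7) holds with $s=\operatorname{sgn}(x_0)_S$ and small $\gamma$. Hence $k_H(A)\ge k_1(A)$. Any further gain comes from negative values of $t_i(s)$.

## 3 Limits to uniform recovery

Put $r=k_1(A)$, $p=r+1$ and $L=\lfloor r/2\rfloor$. There are a set $T$ of $p$ indices and a vector $\sigma\in\{\pm1\}^T\setminus V(T)$. Vectors indexed by a subset are extended by zeros when necessary. We shall add a few tiny entries to $\sigma$ so that extrapolation fails at every $\gamma$. Define
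$$\Sigma=\{s\in V(T):\ \text{there is }\gamma>0\text{ with } s_i\sigma_i\ge\gamma t_i(s)\text{ for all } i\in T\}.$$

**Lemma 2** *The set $\Sigma$ has at most $L$ elements.*

*Proof* If $s\in\Sigma$, then $s\neq\sigma$ and $\sigma^Ts\ge\gamma\sum_it_i(s)>0$. Hence $\sigma^Ts\in\{p-2,p-4,\dots,p-2L\}$. It suffices to show that this number determines $s$.

Let $s,\tilde s\in\Sigma$ satisfy $\sigma^Ts=\sigma^T\tilde s$. Take $h\in H(s)$ and $\tilde h\in H(\tilde s)$, and write $u=Gh$, $\tilde u=G\tilde h$. For a value $\gamma$ associated with $s$, the point $z=\sigma-\gamma h$ lies in $O_s$. By (6), $u^Tz=\|z\|_1\ge\tilde u^Tz$, which reduces to $(u-\tilde u)^Th\le0$. Adding the symmetric inequality gives $(h-\tilde h)^TG(h-\tilde h)\le0$. So $u=\tilde u$ and $s=\tilde s$. $\square$

For each $s\in\Sigma$, fix an extreme point $h(s)$ of $H(s)$ and put $I(s)=\{j\notin T:h_j(s)=0\}$.

**Lemma 3** *Let $R\subseteq T^c$ and $\tau\in\{\pm1\}^R$. If extrapolation recovers $\sigma+\epsilon\tau$ for every $\epsilon\in(0,1]$, then some $s\in\Sigma$ has the following properties:*

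*(a) $|u_j(s)|=1$ for all $j\in R$;*

*(b) $\tau_j=u_j(s)$ for all $j\in R\cap I(s)$;*

*(c) $I(s)\not\subseteq R$.*

*Proof* Along a sequence $\epsilon\to0$, condition (7) holds with one and the same $s'\in V(T\cup R)$ and with parameters $\gamma_\epsilon$. By (2), the restriction $s=s'_T$ lies in $V(T)$. Hence $s_i=-\sigma_i$ for some $i\in T$. For this index, $-1>\gamma_\epsilon t_i(s')$, so $\gamma_\epsilon$ is bounded away from zero. It is also bounded above, because some $t_j(s')$ is positive. Passing to a limit point $\gamma\in(0,\infty)$, we obtain
$$s_i\sigma_i\ge\gamma t_i(s')\quad(i\in T),\qquad t_j(s')\le0\quad(j\in R).$$
The difference $F_s(h)-F_{s'}(h)=\sum_{j\in R}(|h_j|+s'_jh_j)$ is non-negative, and the second group of inequalities shows that it vanishes on $H(s')$. Therefore $H(s)=H(s')$. It follows that $s\in\Sigma$ and $u(s)_R=s'_R$, which gives (a).

For $j\in R\cap I(s)$ we have $\epsilon s'_j\tau_j>\gamma_\epsilon t_j(s')\ge\gamma_\epsilon s'_jh_j(s)=0$. This gives (b).

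Suppose that $I(s)\subseteq R$. Then $h(s)$ has no zero entry outside $T\cup R$. For $0\ne v\in\ker A$, the function $t\mapsto F_{s'}(h(s)+tv)$ is therefore affine near its minimizer $t=0$, and so is constant there. This contradicts the extremality of $h(s)$ in $H(s')=H(s)$. $\square$

**Definition 2** The matrix $A$ is *non-degenerate* if every vector $u$ in its row space with $\|u\|_\infty\le1$ has at most $m$ entries of modulus one.

This property depends only on $\ker A$. It holds for almost every $A$ and is preserved by direct sums.

**Theorem 1** *Let $r=k_1(A)$. For every $A$,*
$$k_H(A)\le\lfloor3r/2\rfloor .$$
*If $A$ is non-degenerate and $r\ge2$, then also*
$$k_H(A)\le r+1+\Big\lfloor\frac{\ln\lfloor r/2\rfloor}{\ln(n/m)}\Big\rfloor .$$

*Proof* Start with $R=\emptyset$ and go through the elements $s$ of $\Sigma$. If $I(s)\subseteq R$, do nothing. Otherwise add to $R$ an index $j\in I(s)\setminus R$ and choose $\tau_j\neq u_j(s)$. At the end $|R|\le L$, and every $s\in\Sigma$ violates (b) or (c). By Lemma 3, some $(p+L)$-sparse vector is not recovered. Thus $k_H(A)\le r+L$.

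For the second bound we may assume $\Sigma\ne\emptyset$, since otherwise $\sigma$ itself is not recovered. Let $g=1+\lfloor\ln L/\ln(n/m)\rfloor$, and form $R$ from $g$ independent uniform draws from $T^c$. By non-degeneracy, a given $s\in\Sigma$ satisfies (a) with probability at most
$$\Big(\frac{m-p}{n-p}\Big)^g\le\Big(\frac mn\Big)^g<\frac1L .$$
Hence for some $R$ with $|R|\le g$, no $s\in\Sigma$ satisfies (a). Lemma 3 gives $k_H(A)\le r+g$. $\square$

## 4 Matrices attaining the limits

Problem (1) depends on $A$ only through its null space, whereas (3) also depends on the basis chosen for the row space. The next lemma lets us prescribe the two separately.

**Lemma 4** *Let $\mathcal K$ be a non-zero proper subspace of $\mathbb R^n$ and let $Q$ be symmetric positive definite. There are a matrix $A$ with null space $\mathcal K$ and a number $\lambda>0$ such that, for all $x_0$ and $\gamma>0$, a point $z$ lies in $Z^{\gamma/\lambda}$ if and only if some $u$ satisfies*
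$$u\in\mathcal K^\perp\cap\partial\|z\|_1,\qquad x_0-z-\gamma Qu\in\mathcal K .\tag{9}$$
*If $A$ is non-degenerate and (9) has a solution with $z$ non-zero throughout the support of $x_0$, then extrapolation recovers $x_0$.*

*Proof* Choose $\lambda$ with $\lambda Q\succ I$. As rows of $A$, take a basis of $\mathcal K^\perp$ that is orthonormal for the inner product defined by $\lambda Q-I$. Then $M=\lambda AQA^T$. For $u=A^T\xi$, the second condition in (9) reads $A(x_0-z)=(\gamma/\lambda)M\xi$, or equivalently $G(x_0-z)=(\gamma/\lambda)u$. Thus (9) is the optimality condition of (5) at $\gamma/\lambda$.

All solutions share $Az$ and $u$, and are supported on $J=\{j:|u_j|=1\}$. The constraints indexed by $J$ are active at some vertex of the polytope $\{\xi:\|A^T\xi\|_\infty\le1\}$. If $A$ is non-degenerate, exactly $m$ constraints are active there, and they are linearly independent. So $z$ is unique, and Lemma 1 applies. $\square$

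Fix $r\ge2$ and put $p=r+1$, $L=\lfloor r/2\rfloor$ and
$$\alpha=\frac1{8p^2},\qquad\kappa=\exp\Big(\frac{\alpha}{50p^4}\Big),\qquad\eta=\frac{\kappa-1}{3\kappa L}.$$
Let $N$ be a prime larger than both $8p^2$ and $8Lr/\eta$. The index set consists of $T=\{1,\dots,p\}$ and a set $E$ of $N$ further indices. Each index receives a weight $v_i$ and an abscissa $\beta_i$:

- for $i\in T$, let $v_i=1+i\alpha$ and $\beta_i=4p^2+i$;
- for $j\in E$, let $v_j=r/N$, and let the $\beta_j$ be the midpoints of the $N$ equal subintervals of $[-r,r]$.

With $w_i=v_i\beta_i$, we take
$$\mathcal K=\operatorname{span}(v),\qquad Q=ww^T+\frac1{2N^2}I.\tag{10}$$
Up to the small multiple of $I$, condition (9) now says that $z_i/v_i$ is the residual of the point $(\beta_i,(x_0)_i/v_i)$ from a weighted median line. We need such a line that avoids all points of the support.

For $s\in\{\pm1\}^T$ write $\mu(s)=v_T^Ts$. If $s$ has exactly $l$ negative entries, then
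$$\mu(s)\in\alpha\mathbb Z,\qquad|\mu(s)-(p-2l)|<\tfrac18 .\tag{11}$$

**Lemma 5** *For every $y\in(0,\infty)^T$ and $l\in\{1,\dots,L\}$ there is $s\in\{\pm1\}^T$ with exactly $l$ negative entries such that*
$$\min_{s_i=1}\frac{y_i}{\beta_i+\mu(s)}\ \ge\ \kappa\max_{s_j=-1}\frac{y_j}{\beta_j+\mu(s)} .$$

*Proof* For $\lambda\in[0,p]$ put $q_i(\lambda)=y_i/(\beta_i+\lambda)$. Let $s(\lambda)$ be negative exactly at $l$ indices with the smallest values $q_i(\lambda)$, with ties broken arbitrarily. For $j>i$,
$$\frac{d}{d\lambda}\ln\frac{q_j(\lambda)}{q_i(\lambda)}=\frac{j-i}{(\beta_i+\lambda)(\beta_j+\lambda)}\ge\frac1{25p^4}.\tag{12}$$
Let $\lambda<\lambda'$. If $i$ turns from positive to negative between these values and $j$ turns from negative to positive, then (12) forces $j>i$, and so $v_j>v_i$. The two kinds of change are equally numerous. Hence $\mu(s(\lambda))\le\mu(s(\lambda'))$, with equality only if $s(\lambda)=s(\lambda')$.

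We now apply the usual fixed point argument for monotone maps. Let $\lambda$ run through the points of $\alpha(\mathbb Z+\frac12)$ within distance $\frac14$ of $p-2l$. By (11), the difference $\mu(s(\lambda))-\lambda$ never vanishes, is positive at the first point, and is negative at the last. So two consecutive points $\lambda$ and $\lambda'=\lambda+\alpha$ satisfy
$$\lambda<\mu(s(\lambda))\le\mu(s(\lambda'))<\lambda'.$$
Both middle terms must equal $\lambda+\alpha/2$. Thus $s(\lambda)=s(\lambda')=:s$. If $s_i=1$ and $s_j=-1$, then $q_i/q_j\ge1$ at both $\lambda$ and $\lambda'$. By (12), this ratio is at least $\kappa$ at the midpoint $\mu(s)$. $\square$

Given $R\subseteq E$, call $l\in\{1,\dots,L\}$ *free* if no $j\in R$ satisfies $|\beta_j+p-2l|<1$. At most $|R|$ values of $l$ are not free.

**Lemma 6** *Let $x\in\mathbb R^{T\cup E}$ be positive on $T$, and suppose that $R=E\cap\operatorname{supp}x$ has at most $L-1$ elements. For every free $l$ there are $c\in E\setminus R$, $u\in v^\perp$ and $\gamma_0>0$ such that:*

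*(i) $|\beta_c+p-2l|<\frac12$, $|u_c|\le1$, $|u_i|=1$ for $i\ne c$, and $u_j=\operatorname{sgn}(\beta_c-\beta_j)$ for $j\in E\setminus(R\cup\{c\})$;*

*(ii) for every $\gamma\in[\gamma_0,(1+\eta)\gamma_0]$, the vector $z\in x-\gamma Qu+\mathcal K$ with $z_c=0$ satisfies $u_iz_i\ge\gamma v_i/(2N)$ for all $i\neq c$.*

*Proof* Put $y_i=x_i/v_i$. Let $s$ be given by Lemma 5 and write $\mu=\mu(s)$. By (11), $\frac78<\mu<r-\frac78$, and $|\beta_i+\mu|\ge\frac78$ for $i\in T\cup R$. For these indices put $q_i=y_i/(\beta_i+\mu)$, and let $a=\max\{q_i:i\in T,\ s_i=-1\}>0$.

The interval $(a,\kappa a)$ contains no $q_i$ with $i\in T$. Split it into $L$ equal open subintervals. One of them also contains no $q_i$ with $i\in R$. Its middle third has length $\eta\kappa a$, and so contains an interval $[\theta_0,(1+\eta)\theta_0]$. For $\theta$ in this last interval we have $|q_i-\theta|\ge\eta\theta$, and hence
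$$|y_i-\theta(\beta_i+\mu)|\ge\eta\theta/2\qquad(i\in T\cup R).\tag{13}$$
Let $u_i$ be the sign of the expression inside the modulus. It does not depend on $\theta$, and $u_T=s$.

On $E\setminus R$, start with $u_j=-1$ and raise these entries continuously to $+1$, one at a time, in increasing order of $\beta_j$. Initially $v^Tu\le\mu-r+2Lr/N<0$, and finally $v^Tu>0$. Stop when $v^Tu=0$, and let $c$ be the index being raised. Since $\sum_{j\in E}v_j\operatorname{sgn}(\beta_c-\beta_j)=\beta_c$, we obtain
$$|\mu+\beta_c|\le(2|R|+1)r/N\le\eta/4.\tag{14}$$
Together with (11), this proves (i).

Put $\zeta_i=y_i-\theta(\beta_i-\beta_c)$. By (13) and (14), $u_i\zeta_i\ge\eta\theta/4$ on $T\cup R$. For all other $j\ne c$ we have $u_j\zeta_j=\theta|\beta_c-\beta_j|\ge2r\theta/N$. In both cases the value is at least $\theta/N$. Next,
$$w^Tu=4p^2\mu+\sum_{i\in T}iv_is_i+\sum_{j\in E}v_j\beta_ju_j\ge\tfrac72p^2-\tfrac98p^2-r^2\ge1 .$$
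Set $\gamma_0=\theta_0/w^Tu$ and $\gamma=\theta/w^Tu\le\theta$. The vector in (ii) is then given by
$$\frac{z_i}{v_i}=\zeta_i-\frac{\gamma}{2N^2}\Big(\frac{u_i}{v_i}-\frac{u_c}{v_c}\Big).$$
The bracket has modulus at most $2N/r\le N$, and (ii) follows. $\square$

**Theorem 2** *For every $r\ge2$ there is a non-degenerate matrix $A$ with $n=m+1$, $k_1(A)=r$ and $k_H(A)=\lfloor3r/2\rfloor$.*

*Proof* Apply Lemma 4 to (10), and put $k=r+L$. Degeneracy would mean that $v^Tu=0$ for some $u\in\{\pm1\}^n$. Then $\mu(u_T)=-re/N$ for an odd integer $e$ with $|e|\le N$. Since $\mu(u_T)\in\alpha\mathbb Z$ and $N>8p^2$ is prime, $N$ divides $e$. So $|\mu(u_T)|=r=p-1$, which contradicts (11).

By (2), BP recovers a vector if and only if its positive indices and its negative indices each carry less than half of the total weight. Let $\bar v\in(p,p+\frac18)$ be the weight of $T$. The total weight is $\bar v+r$, so $T$ carries more than half. A set of at most $k$ indices that does not contain $T$ has weight at most
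$$\bar v-1+kr/N<\bar v-\tfrac{13}{16}<\tfrac12(\bar v+r).$$
Thus BP fails on a $k$-sparse vector exactly when that vector is positive throughout $T$ or negative throughout $T$. In particular $k_1(A)=r$.

Extrapolation recovers every vector that BP recovers. By symmetry, it remains to treat a $k$-sparse $x_0$ that is positive on $T$. It has at most $L-1$ non-zero entries in $E$, so some $l$ is free. Lemma 6 gives a solution of (9) in which the only zero entry of $z$ lies outside the support of $x_0$. By Lemma 4, $x_0$ is recovered. Hence $k_H(A)\ge k$, and Theorem 1 gives equality. $\square$

The second bound of Theorem 1 is also sharp, up to a constant factor. To see this, we attach a large compressive block to the construction and let the value of $l$ select which of its columns become active.

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. For all $r\ge2$ and $0<\delta\le\frac12$ there is a non-degenerate matrix $A$ with $m\le\delta n$, $k_1(A)=r$ and*
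$$k_H(A)\ge r+1+\Big\lfloor c_0\frac{\ln\lfloor r/2\rfloor}{\ln(1/\delta)}\Big\rfloor .$$

*Proof* An $m_1\times n_1$ Gaussian matrix has $k_1\ge\nu$ with positive probability if $m_1\ge C\nu\ln(en_1/\nu)$, where $C$ is absolute (Foucart and Rauhut 2013, Chap. 9). Put $D=\lceil C'/\delta^2\rceil$ with $C'$ a large absolute constant. For every large multiple $n_1$ of $D$, there is then a non-degenerate matrix $A_1$ with $n_1$ columns, at most $\delta n_1/2$ rows, and $k_1(A_1)\ge\nu:=n_1/D$. By compactness, $A_1$ has the stable null space property of order $\nu$. Hence (ibid., Theorem 4.12) there is $C_1$ such that every point $z'$ of least $\ell_1$-norm in a coset $\bar x+\ker A_1$ satisfies
$$\|z'-\bar x\|_1\le C_1\|\bar x_{J^c}\|_1\qquad\text{whenever }|J|\le\nu.\tag{15}$$

Let $g=\lfloor\ln L/\ln(2eD)\rfloor\le L-1$. Since $\ln(2eD)=O(\ln(1/\delta))$, it suffices to achieve $k_H\ge p+g$. Take $n_1$ divisible by $\max(g,1)D$ and so large that $\nu\ge p+g$.

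We choose sets $J_1,\dots,J_L$ of at most $\nu$ columns of $A_1$ such that any $g$ columns lie together in $J_l$ for at least $g+1$ values of $l$. For $g=0$, take empty sets. Otherwise, split the columns into $gD$ equal groups and list every union of $g$ groups at least $g+1$ times. This is possible because $(g+1)\binom{gD}{g}\le(2eD)^g\le L$.

Append $n_2$ copies of the index set of $A_1$ to $T\cup E$, and write vectors as $(x,x')$, with $x'$ the appended part. Let $\chi_l$ be the indicator vector of all copies of $J_l$. For $u\in\mathbb R^{T\cup E}$, let $2\pi_l(u)$ be the average of $u_j$ over the first of the sets
$$\{j\in E:-1<\beta_j+p-2l<-\tfrac12\},\qquad\{j\in E:\tfrac12<\beta_j+p-2l<1\}$$
minus its average over the second. Put $Bu=\sum_l\pi_l(u)\chi_l$. We apply Lemma 4 to the null space $\operatorname{span}(v)\oplus(\ker A_1)^{n_2}$ and the positive definite form
$$u^TQu+\omega\|\omega u'-Bu\|_2^2 .$$
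Here $N$ is chosen large first, then $n_2$ so large that $m\le\delta n$, and finally $\omega>0$ small. The resulting matrix is non-degenerate. Since BP separates over the blocks, $k_1(A)=r$, and we need only treat $(p+g)$-sparse vectors $(x,x')$ that are positive on $T$.

Such a vector has at most $g$ non-zero entries outside $T$. So there is a free $l$ such that $\chi_l=1$ on the support of $x'$. Take $c,u,\gamma_0$ from Lemma 6. Each averaging set has at least $N/(4r)-1$ elements, so (i) gives $\|Bu-\chi_l\|_\infty=O(1/N)$, with a constant depending only on $r$.

Split $[\gamma_0,(1+\eta)\gamma_0]$ into $L$ equal parts. The interior of one part avoids the at most $L-1$ numbers $-x'_j/\omega^2$ with $x'_j\neq0$. Its midpoint $\gamma$ satisfies
$$|x'_j+\gamma\omega^2|\ge\frac{\eta\gamma\omega^2}{4L}\qquad(j\in\operatorname{supp}x').\tag{16}$$

On the appended blocks, (9) asks for $z'$ and for $u'\in\partial\|z'\|_1$ in the row space such that
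$$x'+\gamma\omega^2Bu-z'-\gamma\omega^3u'\in(\ker A_1)^{n_2}.$$
This is itself a system of the form (9), for the vector $x'+\gamma\omega^2Bu$ and the matrix $\omega^3I$, so it has a solution by Lemma 4. The vector $u'$ certifies that $z'$ has least $\ell_1$-norm in the coset of $x'+\gamma\omega^2(Bu-\omega u')$. Applying (15) on each copy with $J=J_l$ gives
$$\|z'-x'-\gamma\omega^2\chi_l\|_\infty\le C_2\gamma\omega^2(1/N+\omega),$$
where $C_2$ depends only on $A_1$ and $r$. By (16), $z'$ is non-zero throughout the support of $x'$ once $C_2(1/N+\omega)<\eta/(4L)$.

On $T\cup E$, the vector $Qu$ in (9) is replaced by $Qu+\omega B^T(Bu-\omega u')$. All entries of $u$ and $u'$ have modulus at most one. So the vector $z$ of Lemma 6(ii) changes by $O(\gamma\omega)$, uniformly in $(x,x')$, and keeps its signs when $\omega$ is small. Thus $(z,z')$ solves (9) and is non-zero throughout the support of $(x,x')$. Lemma 4 completes the proof. $\square$

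**Remark 2** Let $k$ be the sparsity achieved in either construction, that is, $r+L$ or $p+g$. Every non-zero null vector has more than $2k$ non-zero entries. A successful $\gamma$ can therefore be recognized without knowing the $k$-sparse vector $x_0$: the extrapolate must be $k$-sparse and solve $Ax=b$.

## 5 Random coefficients

Fix a set $S$ of $k\ge1$ indices. Let $x_0$ vanish outside $S$ and have independent standard normal entries on $S$. Denote by $P_1$ the probability that BP recovers $x_0$, so that $P_1=2^{-k}|V(S)|$. Let $P(\gamma)$ be the probability that extrapolation recovers $x_0$ at $\gamma$, and $P_H$ the probability that it does so at some $\gamma$.

**Theorem 4** *In this model, for every $A$ and every $\gamma>0$,*
$$P(\gamma)\le e^{-\sqrt{2/\pi}\,k\gamma}P_1,\qquad P_1\le P_H\le\Big(1+\sqrt{\pi k/8}\Big)P_1 .$$
*The constant $\sqrt{\pi/8}$ cannot be lowered: there are matrices and supports with $P_H\to1$ and $P_1\sim\sqrt{8/(\pi k)}$ as $k\to\infty$.*

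*Proof* Put $a=\sqrt{2/\pi}$ and $\psi(t)=\ln(2\Pr(Y>t))$, where $Y$ is standard normal. The function $\psi$ is concave with $\psi(0)=0$ and $\psi'(0)=-a$, so $\psi(t)\le-at$. By Proposition 1,
$$P(\gamma)\le2^{-k}\sum_{s\in V(S)}\exp\Big(\sum_{i\in S}\psi(\gamma t_i(s))\Big)\le e^{-ak\gamma}P_1 .$$
The inequality $P_1\le P_H$ follows from the observation after Proposition 1.

For the upper bound on $P_H$, fix $s\in V(S)$ and write $t_i=t_i(s)$, $Y_i=s_i(x_0)_i$. Let $\mathcal E$ be the event that (7) holds for this $s$ and some $\gamma>0$. It suffices to show that $2^k\Pr(\mathcal E)\le1+\sqrt{\pi k/8}$.

Put $J=\{i:t_i<0\}$ and $j=|J|$. Then $j<k$, because $\sum_it_i>0$. If $j=0$, then $\mathcal E$ forces all $Y_i>0$ and we are done. Otherwise let $\Gamma=\max(0,\max_{i\in J}Y_i/t_i)$. For $\gamma\ge0$,
$$\Pr(\Gamma\le\gamma)=2^{-j}e^{\Theta(\gamma)},\qquad\Theta(\gamma)=\sum_{i\in J}\psi(\gamma t_i),$$
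and $\Theta$ increases from $\Theta(0)=0$. On $\mathcal E$ we have $Y_i>\Gamma t_i$ for all $i\in S\setminus J$, and these $Y_i$ are independent of $\Gamma$. Hence
$$2^k\Pr(\mathcal E)\le1+\int_0^\infty\exp\Big(\Theta(\gamma)+\sum_{i\in S\setminus J}\psi(\gamma t_i)\Big)\Theta'(\gamma)\,d\gamma.\tag{17}$$

For $t\le0$ we have $1\le e^{\psi(t)}\le1+a|t|$, and so $a|t|\ge\psi(t)+\psi(t)^2/2$. Using $\sum_it_i>0$ and the Cauchy–Schwarz inequality, we get
$$\Lambda:=a\gamma\sum_{i\in S\setminus J}t_i\ \ge\ a\gamma\sum_{i\in J}|t_i|\ \ge\ \Theta+\frac{\Theta^2}{2j}.$$
The normal hazard rate $-\psi'$ is convex (Sampford 1953), with value $a$ and slope $a^2$ at zero. Therefore $\psi(t)\le-at-a^2t^2/2$ for $t\ge0$. By Cauchy–Schwarz again, the exponent in (17) is at most
$$\Theta-\Lambda-\frac{\Lambda^2}{2(k-j)}\le-\frac{\Theta^2}2\Big(\frac1j+\frac1{k-j}\Big)\le-\frac{2\Theta^2}k .$$
The integral in (17) is thus at most $\int_0^\infty e^{-2\Theta^2/k}\,d\Theta=\sqrt{\pi k/8}$, as required.

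For sharpness, let $k$ be odd, $n=k+2$ and $S=\{1,\dots,k\}$. Apply Lemma 4 with $\mathcal K$ spanned by the all-ones vector and $Q=\mathbf 1_S\mathbf 1_S^T+\epsilon I$. The matrix is non-degenerate because $n$ is odd. By (2), $V(S)$ consists of the sign vectors with sum $\pm1$, so
$$P_1=2^{1-k}\binom{k}{(k-1)/2}\sim\sqrt{\frac8{\pi k}} .$$
Suppose that the entries of $(x_0)_S$ are distinct and have a positive median. Let $s$ equal $+1$ at the $(k+1)/2$ largest entries and $-1$ at the others, and fix $\gamma>0$ slightly below the median. Put $u=(s,-\frac12,-\frac12)$, and let $z$ vanish outside $S$ with
$$z_i=(x_0)_i-\gamma(1+\epsilon s_i+\epsilon/2)\qquad(i\in S).$$
For all small $\epsilon$ we have $\operatorname{sgn}z_S=s$, so (9) holds and $x_0$ is recovered. The case of a negative median is symmetric. Hence $P_H\to1$ as $\epsilon\to0$. For even $k$, take the direct sum of the matrix for $k-1$ with the $1\times1$ identity matrix and add the new index to $S$. $\square$

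**Remark 3** By averaging, the inequalities of Theorem 4 also hold when $A$ and $S$ are random and independent of the coefficient values. Consequently, for any ensemble in which BP succeeds with probability $o(k^{-1/2})$, the probability that the Lasso path ever screens the true support tends to zero. If the success probability of BP decays exponentially in $k$, then that of the whole path decays at the same rate.

**Remark 4** Independent symmetric signs alone do not suffice in Theorem 4. In Example 1, all four vectors $(\pm16,\pm1,0,0)^T$ are recovered at $\gamma=3/2$, and BP recovers two of them. For the direct sum of $k/2$ copies, with these magnitudes and random signs, $P(3/2)=1$ while $P_1=2^{-k/2}$.

We have not determined the best constant in Theorem 3. The cost of finding a successful $\gamma$ and the effect of noise in $b$ are also left open.
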